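\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry,float,amsmath,amssymb}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\newenvironment{result}[1]{\par\bigskip\textbf{#1:}\itshape}{\par\medskip}
\newenvironment{pf}{\par\textit{Proof:}}{\par\nobreak\hfill$\square$\par\medskip}

\begin{document}

\title{Convexity and Uniqueness in Density Estimation Via Regularized Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cumings-Menon (2017) proposed estimating a density by minimizing an entropy-regularized Wasserstein distance from the data over the $\rho$-concave densities. It is not evident that this rule selects a single density. The objective is convex under mixing, but the feasible set is not. On the line the feasible set is convex under averaging of quantile functions, but in these coordinates regularization adds a concave term to the objective.

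We show that on the line, for $\rho>-1$ and any positive regularization, the estimator is unique for every sample if and only if $\rho\geq0$. On log-concave densities, one half of the entropy term offsets the concave term, whatever the data are, and no smaller fraction does. This makes the problem strongly convex. It also gives an alternating algorithm whose error bound halves in each iteration at every level of regularization. For every $\rho\in(-1,0)$ and every kernel bandwidth, we construct a sample with four distinct values for which the set of global minimizers is disconnected. Since the unregularized problem has at most one solution in all of these cases, the loss of uniqueness is caused by regularization.
\end{abstract}

\section{Introduction}

Shape-constrained density estimators are usually defined by convex programs. This is true of Grenander's (1956) estimator of a monotone density and of the log-concave maximum likelihood estimator (D\"umbgen and Rufibach, 2009; Cule, Samworth, and Stewart, 2010). To allow for polynomial tails, Koenker and Mizera (2010) considered $\rho$-concave densities, for which $f^{\rho}/\rho$ is concave on an interval of support, with $\rho=0$ standing for log-concavity. They retained convexity by changing the objective function along with $\rho$.

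Cumings-Menon (2017) proposed a single objective for all such constraints. His estimator minimizes the regularized squared Wasserstein distance $W_{\gamma}$ of Cuturi (2013) from a kernel density estimate. This objective is strictly convex in the density, but mixtures of $\rho$-concave densities need not be $\rho$-concave. Theorem 6 of that paper states that a discretized problem is convex in $f^{\rho}$. Its proof eliminates one coordinate using the mass constraint, and the choice of this coordinate depends on the point at which the Hessian is evaluated. It therefore does not provide convexity in any one parametrization, or rule out several minimizers.

Without regularization, the univariate problem is now well understood. Matsuda and Wong (2026) treat the monotone and log-concave Wasserstein projections as projections onto convex sets of quantile functions. The $\rho$-concave densities form such a set exactly when $\rho\geq-2$; see Zobel and Munk (2026) and their references. These arguments use the fact that the optimal coupling of ranks is the same for every candidate density, which is false when $\gamma>0$. For the regularized cost, Carlier, Chizat, and Laborde (2024) prove semiconvexity along Wasserstein geodesics on compact domains. Their bound allows negative curvature, so it does not imply uniqueness.

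This paper asks which constraints leave the regularized estimator well defined. We answer this question for the problem on the real line, without a mesh, for all $\rho>-1$, which is the range in which $\rho$-concave densities are necessarily bounded. There are three results.

First, $W_{\gamma}(\cdot,\mu)$ is strongly convex in the quantile function on the log-concave densities, for every $\gamma$ and every distribution $\mu$ with finite variance. This remains true after half of the entropy of the estimate is removed from the objective, and the fraction one half is sharp. In particular, the estimator is unique when $\rho\geq0$.

Second, this fraction is also a rate of convergence. Alternating between the optimal coupling and a convex update of the quantile function brings the objective within a constant multiple of $2^{-j}$ of its global minimum after $j$ iterations.

Third, uniqueness fails for every $\rho\in(-1,0)$, including the common choice $\rho=-1/2$. It fails for every $\gamma>0$ and every bandwidth, so no continuous change of variables turns these problems into convex programs for all samples.

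The next section writes the objective in terms of quantile functions. The third section proves convexity, the fourth analyzes the algorithm, and the fifth constructs the samples with several minimizers. A Gaussian estimate used in the construction is given in the appendix.

We will use the following notation. The set $\cK_{\rho}$ consists of the $\rho$-concave probability densities on $\R$ with finite variance, and $\cQ_{\rho}$ of their quantile functions. These sets grow as $\rho$ decreases. The norm and inner product of $L^{2}(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The $N(0,v)$ density is $\phi_{v}$, and $\Phi$ is the standard normal distribution function. We write $x_{+}=\max(x,0)$, $x_{-}=\max(-x,0)$, and $H(r)=r\log r-r+1$. For finite measures, $D(\psi\mid P)=\int H(d\psi/dP)\,dP$, which is the relative entropy when the two masses agree. It is jointly convex and homogeneous, and hence subadditive, and it does not increase when both measures are replaced by their marginals.

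\section{Optimal Transport on the Line}

Let $\mu$ be a distribution with finite variance, and let $\gamma>0$. For a density $f$, define
\begin{equation}
W_{\gamma}(f,\mu):=\min_{\psi}\int(x-y)^{2}\,d\psi+\gamma\int\log\frac{d\psi}{dx\,d\mu}\,d\psi,\label{W}
\end{equation}
where $\psi$ ranges over the couplings of $f$ and $\mu$. When $\mu$ is a Gaussian kernel density estimate, this differs from the objective of Cumings-Menon (2017) by a constant that does not depend on $f$. The present form also covers empirical distributions. The estimator is a solution of
\begin{equation}
\min_{f\in\cK_{\rho}}\;W_{\gamma}(f,\mu).\label{est}
\end{equation}

Two other forms of (\ref{W}) will be useful. With $P_{\mu}(dx,dy):=\phi_{\gamma/2}(x-y)\,dx\,\mu(dy)$,
\begin{equation}
W_{\gamma}(f,\mu)=\gamma\min_{\psi}D(\psi\mid P_{\mu})-\tfrac{\gamma}{2}\log(\pi\gamma).\label{KL}
\end{equation}
Also, if $Q$ is the quantile function of $f\in\cK_{\rho}$, then $\int f\log f=-\int_{0}^{1}\log Q'$, so
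\begin{equation}
W_{\gamma}(f,\mu)=\|Q\|^{2}+\int y^{2}d\mu-\gamma\int_{0}^{1}\log Q'-B(Q,\mu),\label{split}
\end{equation}
\begin{equation}
B(Q,\mu):=\max\left\{ 2\,\E[Q(U)Y]-\gamma I(U;Y)\right\}.\label{B}
\end{equation}
Here $I$ is mutual information, and the maximum is over couplings of a uniform variable $U$ with $Y\sim\mu$. This set is weakly compact. On it, $I$ is lower semicontinuous and strictly convex, and $\E[\Delta(U)Y]$ is continuous for every $\Delta\in L^{2}(0,1)$, since both factors can be approximated in $L^{2}$ by bounded continuous functions. The maximizer therefore exists and is unique.

The unregularized distance is $W_{0}(f,\mu)=\|Q-Q_{\mu}\|^{2}$, where $Q_{\mu}$ is the quantile function of $\mu$. Passing $Y$ through an optimal coupling of $\mu$ and $\tilde{\mu}$ cannot increase its mutual information with $U$, a device used by Eckstein and Nutz (2022). This gives
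\begin{equation}
|B(Q,\mu)-B(\tilde{Q},\tilde{\mu})|\leq2\|Q-\tilde{Q}\|\,\|Q_{\mu}\|+2\|\tilde{Q}\|\,\|Q_{\mu}-Q_{\tilde{\mu}}\|.\label{cont}
\end{equation}

The first part of the following lemma is known (Matsuda and Wong, 2026; Zobel and Munk, 2026), and the characterization in its proof appears in Bobkov (1996) for $\rho=0$.

\begin{result}{Lemma 1}
Suppose $\rho>-1$ and $\gamma>0$.

(1) The set $\cQ_{\rho}$ is convex, and each density in $\cK_{\rho}$ is bounded.

(2) Problem (\ref{est}) has a solution. If $W_{0}(\mu_{j},\mu)\rightarrow0$ and $f_{j}$ is a solution for $\mu_{j}$, then a subsequence of $f_{j}$ converges weakly to a solution for $\mu$.
\end{result}

\begin{pf}
(1): The derivative of $(Q')^{-(1+\rho)}=(f\circ Q)^{1+\rho}$ is $(1+\rho)(f^{\rho-1}f')\circ Q$. Thus $f$ is $\rho$-concave if and only if $Q$ is continuously differentiable and $(Q')^{-(1+\rho)}$ is positive and concave on $(0,1)$. Such a function is bounded. Averaging two quantile functions replaces these concave functions by their power mean of order $-1/(1+\rho)$. A power mean of negative order is concave and increasing in its arguments, so the result is concave.

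(2): Let $f_{j}$ be within $1/j$ of the infimum for $\mu_{j}$; the case $\mu_{j}=\mu$ will give existence. By (\ref{cont}), $\limsup W_{\gamma}(f_{j},\mu_{j})\leq\inf_{\cK_{\rho}}W_{\gamma}(\cdot,\mu)$. Since
\[
W_{\gamma}(f_{j},\mu_{j})\geq\tfrac{1}{2}\int x^{2}f_{j}-\int y^{2}d\mu_{j}+\gamma\int f_{j}\log f_{j}\geq\tfrac{1}{4}\int x^{2}f_{j}-C,
\]
the optimal couplings converge weakly along a subsequence. Relative entropy is jointly lower semicontinuous. By (\ref{KL}), the first marginal of the limit has a density $f$ with finite variance and $W_{\gamma}(f,\mu)\leq\inf_{\cK_{\rho}}W_{\gamma}(\cdot,\mu)$.

The quantile functions $Q_{j}$ converge almost everywhere to a finite, strictly increasing function. On compact subsets of $(0,1)$, the concave functions $(Q_{j}')^{-(1+\rho)}$ are comparable to their values at $1/2$, so these values stay away from $0$ and $\infty$. A further subsequence then converges locally uniformly to a positive concave function, and $f\in\cK_{\rho}$.
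\end{pf}

Part (1) shows that the unregularized problem has at most one solution. When $\gamma>0$, the entropy term in (\ref{split}) is convex in $Q$ (McCann, 1997). However, $B(\cdot,\mu)$ is a maximum of affine functions, so $-B$ is concave. The next section compares these two terms.

\section{Log-Concave Density Estimation}

The following lemma bounds the curvature of $B$. Its proof uses the integration by parts behind the variance inequality of Brascamp and Lieb (1976), along with the fact that the second derivative of a regularized transport potential is a conditional variance. Chewi and Pooladian (2023) combined that inequality with this fact to study the regularity of transport maps. Here we also use the constraint on the first marginal a second time, which halves the constant.

\begin{result}{Lemma 2}
Suppose $X$ has a density $f$ on a compact interval, on which $-\log f$ is convex and Lipschitz. Suppose $Y$ takes finitely many values $y_{j}$, with $\Pr(Y=y_{j}\mid X=x)$ proportional to $\exp(\beta_{j}+xy_{j})$. Then, for every continuously differentiable function $\xi$,
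\[
\min_{b}\;\E\Var\big(\xi(X)Y+b(Y)\mid X\big)\leq\tfrac{1}{2}\,\E[\xi'(X)^{2}].
\]
\end{result}

\begin{pf}
The joint density is $\pi_{j}(x)=\exp(\beta_{j}+xy_{j}-V(x))$, where
\[
V(x)=-\log f(x)+\log\sum_{j}e^{\beta_{j}+xy_{j}}.
\]
Log-concavity gives $dV'(x)\geq\Var(Y\mid X=x)\,dx$ as measures.

Let $b$ solve the finite-dimensional least squares problem in the statement, and let $h$ be $\xi(X)Y+b(Y)$ minus its conditional mean given $X$. The minimum is $\E h^{2}$. We have $\E[h\mid X]=0$, and the normal equations give $\E[h\mid Y]=0$. Write $h_{j}(x)=h(x,y_{j})$, and define $w(x,y_{j})=w_{j}(x)$ by
\[
w_{j}(x)\pi_{j}(x)=\int_{-\infty}^{x}h_{j}\pi_{j}.
\]
Then $w_{j}$ is Lipschitz and vanishes at both endpoints, $\E[w\mid X]=0$, and
\begin{equation}
h_{j}=w_{j}'+(y_{j}-V')w_{j}.\label{hw}
\end{equation}
Let $c(X):=\E[wY\mid X]$. Orthogonality and integration by parts give
\begin{equation}
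\E h^{2}=\E[h\,\xi(X)Y]=-\E[\xi'(X)c(X)].\label{first}
\end{equation}
By (\ref{hw}), $h_{j}^{2}\pi_{j}=(w_{j}')^{2}\pi_{j}+(w_{j}^{2}\pi_{j})'(y_{j}-V')$. A second integration by parts gives
\begin{equation}
\E h^{2}=\E[(w')^{2}]+\sum_{j}\int w_{j}^{2}\pi_{j}\,dV'\geq\E[(w')^{2}]+\E[w^{2}\Var(Y\mid X)].\label{second}
\end{equation}

Each term on the right is at least $\E[c(X)^{2}]$. For the second term this follows from the Cauchy--Schwarz inequality, because $c(X)=\Cov(w,Y\mid X)$. For the first, taking conditional means in (\ref{hw}) gives $\E[w'\mid X]=-c(X)$. Thus $\E[c(X)^{2}]\leq\E h^{2}/2$, and (\ref{first}) implies $(\E h^{2})^{2}\leq\E[\xi'(X)^{2}]\,\E h^{2}/2$.
\end{pf}

\begin{result}{Theorem 3}
Suppose $\gamma>0$ and $\mu$ has finite variance. Then
\begin{equation}
Q\mapsto-\frac{\gamma}{2}\int_{0}^{1}\log Q'-B(Q,\mu)\label{half}
\end{equation}
is convex on $\cQ_{0}$, and no coefficient smaller than $\gamma/2$ has this property for all $\mu$. Consequently, if $f_{0},f_{1}\in\cK_{0}$ and $f_{s}$ has the quantile function $Q_{s}=(1-s)Q_{0}+sQ_{1}$, where $0\leq s\leq1$, then
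\begin{equation}
W_{\gamma}(f_{s},\mu)\leq(1-s)W_{\gamma}(f_{0},\mu)+sW_{\gamma}(f_{1},\mu)-s(1-s)W_{0}(f_{0},f_{1}).\label{strong}
\end{equation}
In particular, (\ref{est}) has exactly one solution for every $\rho\geq0$.
\end{result}

\begin{pf}
By (\ref{cont}), we may assume that $\mu$ has finite support. We may also replace each $Q_{s}(u)$ by $Q_{s}(\tau+(1-2\tau)u)$ for a small $\tau>0$. This operation is linear and preserves log-concavity, and as $\tau\rightarrow0$ the quantile functions converge in $L^{2}$ and the integrals of $\log Q_{s}'$ converge. After the replacement, each $f_{s}$ satisfies the assumptions of Lemma 2.

Suppose $2Y/\gamma$ takes the values $y_{j}$ with probabilities $p_{j}>0$. Introducing multipliers for the marginal of $Y$ in (\ref{B}) gives the usual dual representation $-B(Q,\mu)/\gamma=\max_{\beta}\mathcal{L}(Q,\beta)$, where
\[
\mathcal{L}(Q,\beta):=\sum_{j}p_{j}\beta_{j}-\int_{0}^{1}\log\sum_{j}p_{j}e^{\beta_{j}+y_{j}Q(u)}\,du.
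\]
The maximum is attained because $Q$ is bounded. Let $G(s)$ be the value of (\ref{half}) at $Q_{s}$, divided by $\gamma$. Fix $t\in(0,1)$ and a maximizer $\beta$ for $Q_{t}$. For any vector $b$, the smooth function
\[
G_{b}(s):=\mathcal{L}(Q_{s},\beta+(s-t)b)-\tfrac{1}{2}\int_{0}^{1}\log Q_{s}'
\]
lies below $G$ and agrees with it at $t$. Let $\xi=(Q_{1}-Q_{0})\circ Q_{t}^{-1}$ and $X\sim f_{t}$, and let $\tilde{Y}=y_{j}$ with conditional probability proportional to $p_{j}e^{\beta_{j}+y_{j}X}$. Differentiating twice gives
\[
G_{b}''(t)=\tfrac{1}{2}\,\E[\xi'(X)^{2}]-\E\Var\big(\xi(X)\tilde{Y}+b(\tilde{Y})\mid X\big).
\]
By Lemma 2 this is nonnegative for some $b$. The continuous function $G$ thus has a nonnegative lower symmetric second derivative at every interior point, so it is convex.

By (\ref{split}), $W_{\gamma}$ is $\|Q\|^{2}$ plus a convex function, which proves (\ref{strong}). Uniqueness follows from Lemma 1, since $\cQ_{\rho}$ is a convex subset of $\cQ_{0}$ when $\rho\geq0$.

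For sharpness, rescale so that $\gamma=2$, and take $Q=s\Phi^{-1}$ and $\mu=N(0,v^{2})$. The Gaussian coupling minimizes mutual information at a given correlation $r$, so as $v\rightarrow\infty$,
\[
B(Q,\mu)=\max_{r}\{2rsv+\log(1-r^{2})\}=2sv-\log(sv)-1+o(1).
\]
With $\theta\gamma$ in place of $\gamma/2$, (\ref{half}) becomes $(1-2\theta)\log s+o(1)$ plus an affine function of $s$. If $\theta<1/2$, this is not convex for large $v$.
\end{pf}

\textbf{Remark:} Chizat (2023) studies objectives of the form $W_{\gamma}(f,\mu)-(1-\theta)\gamma\int f\log f$ and shows that $\theta=1/2$ removes the first order bias of regularization for smooth densities. Theorem 3 shows that (\ref{strong}) holds for these objectives whenever $\theta\geq1/2$. The Gaussian example, with $s$ small, shows that they can be nonconvex whenever $\theta<1/2$. The debiased objective therefore lies exactly at the boundary of convexity.

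\section{An Alternating Algorithm}

Holding the coupling in (\ref{B}) fixed replaces $B$ by an affine function, which suggests Algorithm 1. It is an instance of the concave-convex procedure (Yuille and Rangarajan, 2003), and it resembles the alternation between couplings and support points in Cuturi and Doucet (2014). The first step is a regularized transport problem, and the second is a strictly convex problem. The latter has a solution by the compactness argument of Lemma 1, because $\|Q\|^{2}-\gamma\int\log Q'$ is a relative entropy up to constants and $\langle Q,m_{j}\rangle$ is weakly continuous in $L^{2}$.

\begin{algorithm}[H]
$\tau\leftarrow\sd(\mu)+\sqrt{\gamma/2}$

$Q^{(0)}(u)\leftarrow\tau\log(u/(1-u))$

\textbf{for} $j=0,1,2,\ldots$\textbf{:}

\qquad$m_{j}(u)\leftarrow\E[Y\mid U=u]$ under the coupling that attains $B(Q^{(j)},\mu)$

\qquad$Q^{(j+1)}\leftarrow\arg\min_{Q\in\cQ_{\rho}}\;\|Q-m_{j}\|^{2}-\gamma\int_{0}^{1}\log Q'$

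\caption{Alternating minimization, started from a logistic density.}
\end{algorithm}

We will measure progress using the Bregman divergence of the entropy term,
\[
S(\tilde{Q}\mid Q):=\int_{0}^{1}\Big(\frac{\tilde{Q}'}{Q'}-1-\log\frac{\tilde{Q}'}{Q'}\Big).
\]
Once Theorem 3 is available, the next proof follows the analysis of relatively smooth problems in Bauschke, Bolte, and Teboulle (2017) and Lu, Freund, and Nesterov (2018).

\begin{result}{Theorem 4}
Suppose $\rho\geq0$ and the assumptions of Theorem 3 hold. Let $\hat{f}$ solve (\ref{est}), let $\hat{Q}$ be its quantile function, and let $f^{(j)}$ be the density with quantile function $Q^{(j)}$. Then, for every $j\geq1$,
\begin{multline*}
W_{\gamma}(f^{(j)},\mu)-W_{\gamma}(\hat{f},\mu)+W_{0}(f^{(j)},\hat{f})+\gamma S(\hat{Q}\mid Q^{(j)})\\
\leq2^{-j}\gamma\Big(2+\log\big(1+\sd(\mu)\sqrt{2/\gamma}\big)\Big).
\end{multline*}
\end{result}

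\begin{pf}
The directional derivative of $B(\cdot,\mu)$ at $Q^{(j)}$ in the direction $\Delta$ is $2\langle m_{j},\Delta\rangle$. Indeed, the difference quotient lies between the values of $2\E[\Delta(U)Y]$ under the optimal couplings for $Q^{(j)}$ and $Q^{(j)}+s\Delta$. By compactness and uniqueness, the second coupling converges weakly to the first as $s\downarrow0$.

Let $F(Q)$ denote (\ref{split}), and let $M_{j}(Q)$ be the same expression with $B$ replaced by its tangent at $Q^{(j)}$. The algorithm minimizes $M_{j}$ over $\cQ_{\rho}$. Convexity of $B$ and of (\ref{half}) give, respectively, the two inequalities
\begin{equation}
F(Q)\leq M_{j}(Q)\leq F(Q)+\tfrac{\gamma}{2}S(Q\mid Q^{(j)}),\qquad Q\in\cQ_{0}.\label{sand}
\end{equation}
Here and below, the entropy term is differentiated using monotone convergence. The derivative of $M_{j}$ at $Q^{(j+1)}$ toward $\hat{Q}$ is nonnegative, so
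\[
M_{j}(\hat{Q})\geq M_{j}(Q^{(j+1)})+\|\hat{Q}-Q^{(j+1)}\|^{2}+\gamma S(\hat{Q}\mid Q^{(j+1)}).
\]
Combining this with (\ref{sand}) yields
\[
F(Q^{(j+1)})-F(\hat{Q})+\|\hat{Q}-Q^{(j+1)}\|^{2}+\gamma S(\hat{Q}\mid Q^{(j+1)})\leq\tfrac{\gamma}{2}S(\hat{Q}\mid Q^{(j)}).
\]
By induction, the left side in the theorem is at most $2^{-j}\gamma S(\hat{Q}\mid Q^{(0)})$.

Let $(X,Y)$ be optimally coupled, with $X\sim\hat{f}$. Dilating $X$ about its mean cannot improve the objective, which gives $\Var(X)=\Cov(X,Y)+\gamma/2$. The covariance is nonnegative, since otherwise the independent coupling would be better. Hence $\sqrt{\gamma/2}\leq\sd(X)\leq\tau$. A log-concave density is bounded by the reciprocal of its standard deviation (Lov\'asz and Vempala, 2007), so $\int\hat{f}\log\hat{f}\leq-\log\sqrt{\gamma/2}$. Also, $\int u(1-u)\hat{Q}'=\int(2u-1)\hat{Q}\leq\sd(X)$. Therefore
\[
S(\hat{Q}\mid Q^{(0)})=\frac{1}{\tau}\int_{0}^{1}u(1-u)\hat{Q}'+1+\log\tau+\int\hat{f}\log\hat{f}\leq2+\log\frac{\tau}{\sqrt{\gamma/2}}.
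\]
\end{pf}

\section{Shape Constraints with Heavier Tails}

This section shows that uniqueness fails for every $\rho\in(-1,0)$. Fix such a $\rho$, together with $\gamma>0$ and a bandwidth $\sigma\geq0$. The input $\mu$ is the Gaussian kernel density estimate of the sample, or its empirical distribution if $\sigma=0$. Let
\[
\alpha:=-1/\rho>1,\qquad\omega:=\sigma^{2}/(\sigma^{2}+\gamma/2)\in[0,1).
\]
By changing units, we may assume $\sigma^{2}=\omega\epsilon^{-2}$ and $\gamma=2(1-\omega)\epsilon^{-2}$ for any $\epsilon>0$ we choose. By (\ref{KL}) and homogeneity of $D$, we may also give $\mu$ and $f$ any common total mass. A $\rho$-concave function will mean $f=g^{-\alpha}$, with $g:\R\rightarrow(0,\infty]$ convex and lower semicontinuous. We write $g'$ for the right derivative, taken to be $\infty$ from the right endpoint of the domain onward.

The construction has four parameters, which are chosen in this order: $\eta$ small, $K$ large, $n$ large, and $\epsilon$ small. Each statement below is understood to hold for such choices. Positive constants $c,C,C_{0},R,R_{0},R_{1},\Lambda_{0}$ depend only on $\alpha$ and $\omega$, while $C_{\eta}$ may also depend on $\eta$. The values of $c$, $C$, and $C_{\eta}$ may change between occurrences. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\epsilon\rightarrow0$ with $\eta,K,n$ fixed. They are uniform in the functions involved and in the variable $L\geq1/\epsilon$.

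Let $\delta:=\eta n^{-\alpha}$, $a:=\log(1/\delta)/n$, and $T:=\epsilon^{-1/4}$. Note that $a\rightarrow0$ and $an\rightarrow\infty$ as $n\rightarrow\infty$. The sample takes the values
\[
z_{1}=-\epsilon^{-2},\qquad z_{2}=-a\epsilon^{-2},\qquad z_{3}=-\epsilon^{-3/2},\qquad z_{4}=L.
\]
Write $\mu=\mu_{1}+\mu_{2}$. Here $\mu_{2}=pN(L,\sigma^{2})$, where $p$ is a rational number between $\epsilon^{(\alpha-1)/8}$ and $2\epsilon^{(\alpha-1)/8}$. The measure $\mu_{1}$ is a combination of $N(z_{i},\sigma^{2})$ for $i\leq3$, with rational weights chosen so that the first marginal of $P_{\mu_{1}}$ is
\begin{equation}
k(x)=\big(c_{1}e^{-x}+c_{2}e^{-ax}+c_{3}\delta e^{-\sqrt{\epsilon}x}\big)e^{-\epsilon^{2}x^{2}/2},\qquad c_{i}\in[1,2].\label{k}
\end{equation}
Since all four weights are rational, $\mu$ is a multiple of the input from a finite sample.

The idea is as follows. The function $k$ falls steeply until the origin, then more slowly until $n$, and is nearly flat afterward. A $\rho$-concave fit has a polynomial tail that lies above $k$ just beyond $n$. Continuing this tail as $(\Lambda x)^{-\alpha}$ has a cost proportional to $1/\Lambda$. The outlier at $L$ rewards a heavy tail, and its reward grows faster than linearly in $1/\Lambda$. Tails of intermediate size are then never optimal, so the solution must jump as $L$ increases. Lemmas 5--7 estimate the cost, and Lemmas 8 and 9 estimate the reward.

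From (\ref{k}), $e^{-x}/2\leq k\leq6e^{-x}$ on $[-1/\epsilon,0]$, and
\begin{equation}
k\geq\tfrac{1}{2}(e^{-ax}+\delta)\text{ on }[0,T],\qquad k\leq4(e^{-ax}+\delta)\leq8\text{ on }[0,\infty).\label{kb}
\end{equation}
For $x\leq0$, both $|(\log k)'+1+\epsilon^{2}x|$ and $|(\log k)''+\epsilon^{2}|$ are at most $Ce^{x/2}$. Considering the two sides of $-1/\epsilon$ separately, we find $R_{0}$ such that
\begin{equation}
(\log k)''\leq\frac{((\log k)')^{2}}{2\alpha}-\frac{\epsilon^{2}}{2}\quad\text{on }(-\infty,-R_{0}].\label{slack}
\end{equation}
A smooth function $e^{u}$ is $\rho$-concave exactly when $u''\leq(u')^{2}/\alpha$. Thus $g_{k}:=k^{-1/\alpha}$ is convex on this half-line.

Define the cost
\[
\cE(f):=\int_{-\infty}^{T}H(f/k)\,k+\int_{T}^{\infty}H(\min(f/k,1))\,k,
\]
and let $\cE_{*}$ be its infimum over $\rho$-concave functions of any mass. We call a $\rho$-concave $f$ \textit{nearly optimal} if $\cE(f)\leq\cE_{*}+1$. Moving $f$ pointwise toward $k$ does not increase $\cE$. Also, with $\zeta(r):=\sup_{0\leq h\leq r}h\log(8e/h)$, (\ref{kb}) gives
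\begin{equation}
\cE(f\mathbf{1}_{(-\infty,s]})\leq\cE(f)+\int_{s}^{\infty}\zeta(f),\qquad s\geq0.\label{cut}
\end{equation}
The integral $\int_{0}^{\infty}\zeta(x^{-\alpha})\,dx$ is finite because $\alpha>1$.

\begin{result}{Lemma 5}
We have $\cE_{*}=O(\epsilon^{-1/2})$. There is $R\geq R_{0}$ such that, for every nearly optimal $f=g^{-\alpha}$, both $g(x)$ and $g'(x)$ lie between $ce^{x/\alpha}$ and $Ce^{x/\alpha}$ on $[-1/(2\epsilon),-R]$.
\end{result}

\begin{pf}
Evaluate $\cE$ at the first term of (\ref{k}), restricted to $x\leq0$. Using $H(r)\leq(r-1)^{2}$ and $\sqrt{\epsilon}\leq a\leq1/4$, we obtain
\[
\cE_{*}\leq\int_{-\infty}^{0}16e^{x/2}\,dx+\int_{0}^{\infty}k=32+\int_{0}^{\infty}k=O(\epsilon^{-1/2}).
\]
For a nearly optimal $f$, let $Z:=1+\int_{-\infty}^{0}H(f/k)k$. Then $Z=O(\epsilon^{-1/2})$, and (\ref{cut}) with $s=0$ gives $Z\leq34+\int_{0}^{\infty}\zeta(f)$.

By the definition of $Z$, every unit interval in $[-1/\epsilon,-\log Z-C]$ contains a point $t$ with $1/2\leq f(t)/k(t)\leq2$. At such a point, $g(t)$ is within a constant factor of $e^{t/\alpha}$. Enlarge $C$, and let $-1/(2\epsilon)\leq x\leq-\log Z-C$. We can find three such points within a constant distance of $x$, with $t_{1}<t_{2}<x$, $t_{3}\geq x+1$, and $g(t_{1})\leq g(t_{2})/2$. Convexity gives
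\[
g(t_{2})\leq g(x)\leq g(t_{3}),\qquad\frac{g(t_{2})}{2(t_{2}-t_{1})}\leq g'(x)\leq g(t_{3}).
\]
This proves the stated bounds for these $x$, and it remains to bound $Z$. The tangent at the largest such $x$ shows that $f(t)\leq CZt^{-\alpha}$ for $t>0$. Hence $Z\leq34+CZ^{1/\alpha}$, which implies $Z\leq C$.
\end{pf}

In particular, the tangent $\ell_{0}$ to $g$ at $-R$ satisfies $\ell_{0}(x)\geq c(1+x+R)$ on $[-R,\infty)$. Thus
\begin{equation}
f(x)\leq\ell_{0}(x)^{-\alpha}\leq C_{0}x^{-\alpha},\qquad x>0.\label{tail}
\end{equation}
The next lemma attaches a tail of a given size at a cost that is linear in $1/\Lambda$.

\begin{result}{Lemma 6}
There are $R_{1}$ and $\Lambda_{0}\geq1$ with the following property. For every nearly optimal $f$ and every $\Lambda\geq\Lambda_{0}$, there is a $\rho$-concave $f_{\Lambda}$ such that $f_{\Lambda}=k$ on $(-\infty,-R_{1}]$, $f_{\Lambda}\leq C$ on $[-R_{1},\infty)$,
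\begin{equation}
\max\big(f(x),(2\Lambda x)^{-\alpha}\big)\leq f_{\Lambda}(x)\leq C_{0}x^{-\alpha}\quad\text{for }x\geq R_{1},\label{two}
\end{equation}
and
\begin{equation}
\cE(f_{\Lambda})\leq\cE(f)+\frac{C_{\eta}n^{1-\alpha}}{\Lambda}-a\int_{n/2}^{n}(n-x)(f_{\Lambda}-f)\,dx.\label{cost}
\end{equation}
\end{result}

\begin{pf}
We first modify $g$ on the left. Choose a constant $s<-R$ so negative that the tangent $\ell_{1}$ to $g_{k}$ at $s$ lies below $\ell_{0}$ on $[-R,\infty)$. This is possible because $g_{k}(s)$ and $g_{k}'(s)$ are at most $Ce^{s/\alpha}$. If $g(s)\leq g_{k}(s)$, replace $g$ by $g_{k}$ on $(-\infty,s]$ and by $\max(g,\ell_{1})$ on $[s,\infty)$. Otherwise, replace $g$ on $(-\infty,s]$ by $\max(g_{k},\ell_{2})$, where $\ell_{2}$ is the tangent to $g$ at $s$. By Lemma 5, $\ell_{2}$ is negative to the left of $s-C$. In both cases the new function is convex, lies pointwise between $g$ and $g_{k}$, equals $g_{k}$ to the left of a constant, and equals $g$ on $[-R,\infty)$. We continue to call it $g$.

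Next we reduce the slope of $g$ to at most $\Lambda$. Let $x_{0}:=(8C_{0})^{1/\alpha}$. For large $n$, $k\geq1/4$ on $[0,x_{0}]$, so (\ref{tail}) gives $g(x_{0})>g_{k}(x_{0})$. Let $\Lambda_{0}\geq1$ be a constant that bounds $g'(-R)$ and bounds $g_{k}'$ from above on $(-\infty,x_{0}]$. If $g'\leq\Lambda$ everywhere, set $g_{\Lambda}=g$. Otherwise, $\Lambda$ is a subgradient of $g$ at $v_{0}:=\inf\{x:g'(x)>\Lambda\}\geq-R$. Define a point $v$ and a line $\ell$ with slope $\Lambda$ as follows.
\begin{itemize}
\item If $v_{0}\geq x_{0}$ or $g(v_{0})\geq g_{k}(v_{0})$, let $v=v_{0}$ and $\ell(v)=g(v)$. Then $\ell\leq g$ everywhere.
\item Otherwise, let $v=\max\{x\leq x_{0}:g(x)\leq g_{k}(x)\}\in[v_{0},x_{0})$ and $\ell(v)=g_{k}(v)$. Then $\ell\leq g_{k}$ to the left of $v$. Also $\ell\leq g$ to the right of $v$, because $g>g_{k}$ on $(v,x_{0}]$ and $g'>\Lambda$ beyond $v_{0}$.
\end{itemize}
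In both cases $\ell(v)\geq g(v)$, and $\ell\geq g_{k}$ on $(v,x_{0}]$. Let $g_{\Lambda}=\max(g,\ell)$ on $(-\infty,v]$ and $g_{\Lambda}=\ell$ on $(v,\infty)$. This function is convex, with slope at most $\Lambda$. It lies between $g$ and $g_{k}$ on $(-\infty,x_{0}]$, below $g$ on $[x_{0},\infty)$, and above $\ell_{0}$ on $[-R,\infty)$. Since $g_{\Lambda}(-R)\leq C$, the function $f_{\Lambda}:=g_{\Lambda}^{-\alpha}$ satisfies all of the pointwise claims for a suitable $R_{1}$.

The integrand of $\cE$ does not increase on $(-\infty,x_{0}]$ or on $(T,\infty)$. On $[x_{0},T]$ it increases by at most $(f_{\Lambda}-f)\log(C_{0}x^{-\alpha}/k)$. By (\ref{kb}), this logarithm is at most $\log(2C_{0}x^{-\alpha}e^{ax})$. The latter function is convex and is negative at $x_{0}$ and $n/2$, so it is negative between them. On $[n/2,T]$ we have $k\geq\frac{1}{2}\delta e^{a(n-x)_{+}}$, so the logarithm is at most $C_{\eta}-a(n-x)_{+}$. Lastly, if the slope was modified and $v_{1}:=\max(v,n/2)$, then
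\[
\int_{n/2}^{\infty}(f_{\Lambda}-f)\leq\int_{v_{1}}^{\infty}\ell^{-\alpha}=\frac{\ell(v_{1})^{1-\alpha}}{(\alpha-1)\Lambda}\leq\frac{Cn^{1-\alpha}}{\Lambda},
\]
because $\ell(v_{1})\geq\ell_{0}(n/2)$. This proves (\ref{cost}).
\end{pf}

To state a matching lower bound, define the size of the tail and a threshold by
\[
\Theta_{L}(f):=\max_{4n\leq x\leq L}x^{\alpha-1}\int_{x}^{\infty}f,\qquad A:=\frac{2^{\alpha-1}}{\alpha-1}(K\Lambda_{0})^{-\alpha}.
\]

\begin{result}{Lemma 7}
If $\eta$ is sufficiently small, independently of $K$, then every $\rho$-concave $f$ with $\Theta_{L}(f)\geq A$ satisfies $\cE(f)\geq\cE_{*}+cn^{1-\alpha}/K$.
\end{result}

\begin{pf}
We may assume that $f$ is nearly optimal. Let $\Lambda=K\Lambda_{0}$. If $g'(2n)>\Lambda$, then $f(x)<(\Lambda(x-2n))^{-\alpha}$ for $x>2n$, which implies $\Theta_{L}(f)<A$. Thus $g'\leq\Lambda$ on $[0,2n]$.

Suppose first that $g(n)>4\Lambda_{0}n$. On $[n-n/(2\Lambda),n-n/(4\Lambda)]$ we then have $g\geq3\Lambda_{0}n$, so $f_{\Lambda_{0}}-f\geq cn^{-\alpha}$ there by (\ref{two}). Now (\ref{cost}) gives
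\[
\cE(f)-\cE_{*}\geq\big(c\,an/K^{2}-C_{\eta}\big)n^{1-\alpha},
\]
which suffices because $an\rightarrow\infty$.

Suppose next that $g(n)\leq4\Lambda_{0}n$. In this case we will remove the tail beyond $n$. For $x\geq n$ in the interior of the support, convexity gives $\int_{x}^{\infty}f\leq g(x)^{1-\alpha}/((\alpha-1)g'(x))$. Integrating over the support and using Fubini's theorem,
\[
\int_{n}^{T}f\log\frac{f(n)}{f}=\int_{n}^{T}\frac{\alpha g'(x)}{g(x)}\Big(\int_{x}^{T}f\Big)dx\leq\frac{\alpha}{\alpha-1}\int_{n}^{T}f.
\]
Since $k\leq8\delta$ on $[n,\infty)$, and $\int_{T}^{\infty}\zeta(f)=o(1)$ by (\ref{tail}),
\[
\cE(f)-\cE(f\mathbf{1}_{(-\infty,n]})\geq\int_{n}^{T}f\log\frac{f}{ek}-o(1)\geq\Big(\log\frac{f(n)}{8e\delta}-\frac{\alpha}{\alpha-1}\Big)\int_{n}^{T}f-o(1).
\]
We have $f(n)/\delta\geq(4\Lambda_{0})^{-\alpha}/\eta$, so we can fix $\eta$ to make the factor in parentheses at least one. Finally, $g\leq5\Lambda_{0}n$ on $[n,n+n/\Lambda]$, so $\int_{n}^{T}f\geq cn^{1-\alpha}/K$.
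\end{pf}

We now return to the transport problem. By (\ref{KL}), the estimator minimizes
\[
J_{L}(f):=\min_{\psi}D(\psi\mid P_{\mu})-\cE_{*}-\frac{1}{\gamma}\int y^{2}d\mu_{2}
\]
over the \textit{feasible} functions, meaning those that are $\rho$-concave, have a finite second moment, and have the same mass as $\mu$.

\begin{result}{Lemma 8}
Every feasible $f$ satisfies
\[
J_{L}(f)\geq\min(\cE(f)-\cE_{*},1)-C\epsilon^{2}L\int_{0}^{L}\min\Big(p,\int_{x}^{\infty}f\Big)dx-o(1).
\]
\end{result}

\begin{pf}
Split the optimal coupling into $\psi_{i}:=(d\mu_{i}/d\mu)(y)\,\psi$ for $i=1,2$, with first marginals $f_{i}$. Then $D(\psi\mid P_{\mu})=\sum_{i}D(\psi_{i}\mid P_{\mu_{i}})$, and the first term is at least $D(f_{1}\mid k)$.

For the second term, let $\nu$ be the probability density proportional to $\exp(-\epsilon^{2}x_{-}^{2}/2-\epsilon^{2}x_{+}^{2}/4)$. For $\mu_{2}$-almost every $y$,
\begin{align*}
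\gamma\log\frac{\nu(x)}{\phi_{\gamma/2}(x-y)} & \geq-C\gamma+y^{2}-2xy+\omega x_{-}^{2}+\tfrac{1}{2}x_{+}^{2}\\
 & \geq-C\gamma+y^{2}-8L\min(x_{+},L)-C(y-L)^{2}.
\end{align*}
To check the last step for $x>0$, use $2xy-x^{2}/2\leq2y_{+}\min(x,y_{+})$, and consider $y\leq2L$ and $y>2L$ separately. For $x\leq0$ and $\omega>0$, use $2xy-\omega x^{2}\leq y_{-}^{2}/\omega$. If $\omega=0$, then $y=L$, and $2xy\leq0$ for $x\leq0$. Changing the reference measure from $P_{\mu_{2}}$ to $\nu\otimes\mu_{2}$ and taking marginals therefore gives
\[
D(\psi_{2}\mid P_{\mu_{2}})\geq D(f_{2}\mid p\nu)+\frac{1}{\gamma}\int y^{2}d\mu_{2}-C\epsilon^{2}L\int\min(x_{+},L)f_{2}-Cp.
\]
Since $f_{2}\leq f$ has mass $p$, the last integral is at most $\int_{0}^{L}\min(p,\int_{x}^{\infty}f)\,dx$.

It remains to combine the two divergences. On $(-\infty,T]$, subadditivity and the inequality $r\leq H(r)+2$ give
\[
H\Big(\frac{f_{1}}{k}\Big)k+H\Big(\frac{f_{2}}{p\nu}\Big)p\nu\geq H\Big(\frac{f}{k}\Big)k-\frac{f}{k}p\nu\geq\Big(1-\frac{p\nu}{k}\Big)H\Big(\frac{f}{k}\Big)k-2p\nu,
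\]
and $p\nu/k=O(\epsilon)$ there. On $(T,\infty)$ we have $H(f_{1}/k)\geq H(\min(f/k,1))$. Hence
\[
D(f_{1}\mid k)+D(f_{2}\mid p\nu)\geq(1-O(\epsilon))\min(\cE(f),\cE_{*}+1)-2p.
\]
The result follows because $\epsilon\cE_{*}=o(1)$ by Lemma 5.
\end{pf}

The reward from a tail of the form $(\Lambda x)^{-\alpha}$ is measured by
\[
G_{L}(\Lambda):=\epsilon^{2}L\int_{0}^{L}\min(p,\Lambda^{-\alpha}x^{1-\alpha})\,dx.
\]

\begin{result}{Lemma 9}
For each fixed $\Lambda\geq\Lambda_{0}$,
\[
\min J_{L}\leq C_{\eta}n^{1-\alpha}/\Lambda-cG_{L}(\Lambda)+o(1).
\]
\end{result}

\begin{pf}
Apply Lemma 6 to some $f$ with $\cE(f)\leq\cE_{*}+\epsilon$. Define $x_{1}$ by $\int_{x_{1}}^{L}f_{\Lambda}=p$. By (\ref{two}), $x_{1}$ has the order $\epsilon^{-1/8}$, so $x_{1}\rightarrow\infty$ and $x_{1}<T$. Let $h_{1}$ and $h_{2}$ be the restrictions of $f_{\Lambda}$ to $(-\infty,x_{1}]$ and $(x_{1},L]$. By (\ref{cut}) and (\ref{cost}),
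\[
\cE(h_{1})\leq\cE_{*}+C_{\eta}n^{1-\alpha}/\Lambda+o(1).
\]

Couple $h_{2}$ with $\mu_{2}$ independently, and call the result $\psi_{2}$. Since $h_{2}\leq1$, and $2Lx-x^{2}\geq Lx$ on $[0,L]$,
\[
D(\psi_{2}\mid P_{\mu_{2}})\leq p\log\frac{\sqrt{\pi\gamma}}{p}+\frac{1}{\gamma}\int y^{2}d\mu_{2}-\frac{L}{\gamma}\int xh_{2}.
\]
The first term is $o(1)$. Also $\int xh_{2}=\int_{0}^{L}\min(p,\int_{x}^{L}f_{\Lambda})\,dx$. On $[0,L/2]$, (\ref{two}) shows that this integrand is at least $c\min(p,\Lambda^{-\alpha}x^{1-\alpha})$, which is a decreasing function. Thus $(L/\gamma)\int xh_{2}\geq cG_{L}(\Lambda)$.

The appendix constructs a measure $\psi_{1}$ with marginals $h_{1}(1+r)$ and $\mu_{1}$, where $r$ is smooth and vanishes on $[-R_{1}-1,\infty)$, such that
\begin{equation}
|r|+|r'|+|r''|\leq\epsilon^{4},\qquad D(\psi_{1}\mid P_{\mu_{1}})\leq\cE(h_{1})+o(1).\label{fix}
\end{equation}
The first marginal of $\psi_{1}+\psi_{2}$ equals $k(1+r)$ on $(-\infty,-R_{1}]$, where it is $\rho$-concave by (\ref{slack}) and (\ref{fix}). On the overlapping interval $[-R_{1}-1,\infty)$ it equals $f_{\Lambda}\mathbf{1}_{(-\infty,L]}$. It is therefore feasible, and subadditivity of $D$ completes the proof.
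\end{pf}

\begin{result}{Theorem 10}
Suppose $-1<\rho<0$, $\gamma>0$, and $\sigma\geq0$. There is a finite sample with four distinct values for which the set of solutions of (\ref{est}) is disconnected in the weak topology. Consequently, for $\rho>-1$, the estimator is unique for every sample if and only if $\rho\geq0$.
\end{result}

\begin{pf}
We first show that the reward grows faster than linearly. Let $\Psi(t):=\int_{0}^{t}\min(1,s^{1-\alpha})\,ds$. Then
\[
G_{L}(\Lambda)=\epsilon^{2}Lp\,\tau\,\Psi(L/\tau),\qquad\tau:=(\Lambda^{\alpha}p)^{-1/(\alpha-1)}=O(\epsilon^{-1/8}).
\]
For $t,\lambda\geq1$ we have $t^{2-\alpha}\leq\Psi(t)$, so
\[
\Psi(\lambda t)=\Psi(t)+t^{2-\alpha}(\Psi(\lambda)-1)\leq\Psi(\lambda)\Psi(t).
\]
Replacing $K\Lambda_{0}$ by $\Lambda_{0}$ multiplies $\tau$ by $\lambda:=K^{\alpha/(\alpha-1)}$. Since $\tau\leq L$, it follows that
\begin{equation}
G_{L}(\Lambda_{0})\geq\Gamma G_{L}(K\Lambda_{0}),\qquad\Gamma:=\lambda/\Psi(\lambda).\label{super}
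\end{equation}
For large $\lambda$, $\Psi(\lambda)\leq C\lambda^{(2-\alpha)_{+}}\log\lambda$, and $(2-\alpha)_{+}<1/\alpha$. Hence $\Gamma/K=\lambda^{1/\alpha}/\Psi(\lambda)\rightarrow\infty$ as $K\rightarrow\infty$.

Suppose $f$ minimizes $J_{L}$ and $\Theta_{L}(f)\leq A$, and let $\Delta:=\min(\cE(f)-\cE_{*},1)\geq0$. On $[0,L]$ we have
\[
\min\Big(p,\int_{x}^{\infty}f\Big)\leq C\min\big(p,(K\Lambda_{0})^{-\alpha}x^{1-\alpha}\big).
\]
For $x\geq4n$ this follows from $\Theta_{L}(f)\leq A$, and for $x<4n$ it holds because $p=o(1)$. Lemmas 8 and 9 now give, for each fixed $\Lambda\geq\Lambda_{0}$,
\begin{equation}
\Delta-CG_{L}(K\Lambda_{0})\leq C_{\eta}n^{1-\alpha}/\Lambda-cG_{L}(\Lambda)+o(1).\label{main}
\end{equation}
Taking $\Lambda=\Lambda_{0}$ and using (\ref{super}), with $K$ large, yields
\begin{equation}
G_{L}(K\Lambda_{0})\leq C_{\eta}n^{1-\alpha}/\Gamma.\label{small}
\end{equation}
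Taking $\Lambda=\Gamma\Lambda_{0}$ in (\ref{main}) then yields $\Delta\leq C_{\eta}n^{1-\alpha}/\Gamma$. Fix $K$ so large that this is less than the bound $cn^{1-\alpha}/K$ of Lemma 7, and then fix $n$ and $\epsilon$. We conclude that $\Theta_{L}(f)<A$.

Thus no minimizer, for any $L\geq1/\epsilon$, has $\Theta_{L}=A$. Since $G_{L}(K\Lambda_{0})\rightarrow\infty$ as $L\rightarrow\infty$, (\ref{small}) shows that every minimizer has $\Theta_{L}>A$ when $L$ is large. At $L=1/\epsilon$, the integral term in Lemma 8 is at most $Cp=o(1)$ for every $f$. Lemma 9 with $\Lambda=\Gamma\Lambda_{0}$ then gives $\Delta\leq C_{\eta}n^{1-\alpha}/\Gamma$ for every minimizer, so all of them have $\Theta_{L}<A$.

Consider the set of $L$ for which some minimizer has $\Theta_{L}\leq A$, and the set for which some minimizer has $\Theta_{L}\geq A$. These sets are nonempty and cover $[1/\epsilon,\infty)$. They are closed by Lemma 1, because weak convergence to a density implies uniform convergence of distribution functions. They must therefore intersect. At a common point, the continuous function $\Theta_{L}$ takes values on both sides of $A$ on the set of minimizers, and it omits $A$. This proves the first statement. The second follows from Theorem 3.
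\end{pf}

\textbf{Remark:} The samples constructed here are extremely large and unbalanced. Theorem 10 rules out a general guarantee of uniqueness or convexity when $-1<\rho<0$. It does not say how often several minimizers occur under a given sampling distribution.

\section{Conclusion}

Among the $\rho$-concavity constraints with $\rho>-1$, log-concavity is the weakest under which the regularized transport estimator on the line is always unique. For $\rho\geq0$, the problem is strongly convex in the quantile function, and alternating minimization converges at a rate that depends on neither the data nor $\gamma$. For $-1<\rho<0$, moving an outlying value can force the estimate to jump.

Several questions remain. The construction uses $\alpha>1$, so it does not cover $\rho\leq-1$. We also do not know whether the estimator is unique under Myerson's (1981) regularity condition, which is the constraint used in the application of Cumings-Menon (2017). Lastly, Theorem 4 counts exact iterations of the continuous problem, and it would be useful to find discretizations that preserve the constant in Theorem 3.

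\section*{Appendix: Correcting the Second Marginal}

This appendix constructs the measure $\psi_{1}$ used in Lemma 9. Constants may now also depend on $\delta$. Let $q:=h_{1}/k$. This function is bounded by a constant, equals one on $(-\infty,-R_{1}]$, and vanishes beyond $T$. Fix a smooth $\chi:\R\rightarrow[0,1]$ that equals one on $(-\infty,-R_{1}-2]$ and zero on $[-R_{1}-1,\infty)$. Let $(X,Y)$ have a distribution proportional to $P_{\mu_{1}}$, and define
\[
\kappa(y):=\frac{\E[1-q(X)\mid Y=y]}{\E[\chi(X)\mid Y=y]},\qquad\psi_{1}:=\big(q(x)+\chi(x)\kappa(y)\big)P_{\mu_{1}}.
\]
We have $q\geq\chi$ and $\E[q(X)-\chi(X)\mid Y]=O(\epsilon T)\leq1$. Hence $\kappa\geq-1$ and $\psi_{1}\geq0$. The second marginal of $\psi_{1}$ is $\mu_{1}$. Its first marginal is $h_{1}(1+r)$, where $r(x):=\chi(x)\E[\kappa(Y)\mid X=x]$.

Let $V:=(Y+R_{1}+2)/\sqrt{\gamma/2}$. Normal tail bounds give
\begin{equation}
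|\kappa(Y)|\leq C\,\frac{\Phi(V)}{\Phi(-V)}\leq C(1+V_{+})e^{V|V|/2}.\label{kap}
\end{equation}
Given $X=x$, the distribution of $Y$ is a mixture of $N(\omega x+(1-\omega)z_{i},\omega\gamma/2)$ for $i\leq3$. The weights are the shares of the three terms in (\ref{k}), and their first two derivatives are bounded.

Suppose $x\leq x_{*}:=(1-\omega)\epsilon^{-3/2}/2$. In each component, $V=-m+\sqrt{\omega}Z$, where $Z$ is standard normal and $m\geq c\epsilon^{-1/2}$. If $V\leq-m/2$, then (\ref{kap}) is at most $Ce^{-m^{2}/8}$. Otherwise $Z\geq m/2$, and (\ref{kap}) is at most $C(1+Z)e^{\omega Z^{2}/2}$. Since $\omega<1$, each component satisfies
\begin{equation}
\E[(1+Z^{2})|\kappa(Y)|]\leq Ce^{-c/\epsilon}.\label{exp}
\end{equation}
If $\omega>0$, differentiating a component density once or twice in $x$ multiplies it by a factor bounded by $C(1+Z^{2})$. If $\omega=0$, the components do not depend on $x$. This proves the first bound in (\ref{fix}).

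Since $q=1$ wherever $\chi\neq0$,
\[
D(\psi_{1}\mid P_{\mu_{1}})=\cE(h_{1})+\int H(1+\chi\kappa)\,dP_{\mu_{1}}.
\]
For $\kappa\geq-1$ we have $H(1+\chi\kappa)\leq\chi H(1+\kappa)\leq2\chi|\kappa|\log(1+|\kappa|)$. By the definition of $\kappa$, the last integral is at most
\[
2\int|1-q(x)|\log(1+|\kappa(y)|)\,dP_{\mu_{1}}\leq C\int_{-R_{1}}^{\infty}\E[\log(1+|\kappa(Y)|)\mid X=x]\,k(x)\,dx.
\]
The part with $x\leq x_{*}$ is $o(1)$ by (\ref{exp}). For $x>x_{*}$, (\ref{k}) and (\ref{kap}) bound the integrand by $C(1+\epsilon^{2}x^{2})e^{-\epsilon^{2}x^{2}/2}$. Its integral is also $o(1)$, because $\epsilon x_{*}\geq c\epsilon^{-1/2}$. This proves the second bound in (\ref{fix}).

\section*{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bauschke, H. H., Bolte, J., \& Teboulle, M. (2017). A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. \textit{Mathematics of Operations Research, 42}(2), 330--348.

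Bobkov, S. (1996). Extremal properties of half-spaces for log-concave distributions. \textit{The Annals of Probability, 24}(1), 35--48.

Brascamp, H. J., \& Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \textit{Journal of Functional Analysis, 22}(4), 366--389.

Carlier, G., Chizat, L., \& Laborde, M. (2024). Displacement smoothness of entropic optimal transport. \textit{arXiv:2210.00225}.

Chewi, S., \& Pooladian, A.-A. (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \textit{Comptes Rendus Math\'ematique, 361}, 1471--1482.

Chizat, L. (2023). Doubly regularized entropic Wasserstein barycenters. \textit{arXiv:2303.11844}.

Cule, M., Samworth, R., \& Stewart, M. (2010). Maximum likelihood estimation of a multi-dimensional log-concave density. \textit{Journal of the Royal Statistical Society: Series B, 72}(5), 545--607.

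Cumings-Menon, R. (2017). Shape-constrained density estimation via optimal transport. \textit{arXiv:1710.09069}.

Cuturi, M. (2013). Sinkhorn distances: Lightspeed computation of optimal transport. \textit{Advances in Neural Information Processing Systems}, 2292--2300.

Cuturi, M., \& Doucet, A. (2014). Fast computation of Wasserstein barycenters. \textit{International Conference on Machine Learning}, 685--693.

D\"umbgen, L., \& Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: Basic properties and uniform consistency. \textit{Bernoulli, 15}(1), 40--68.

Eckstein, S., \& Nutz, M. (2022). Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. \textit{SIAM Journal on Mathematical Analysis, 54}(6), 5922--5948.

Grenander, U. (1956). On the theory of mortality measurement. \textit{Scandinavian Actuarial Journal, 1956}(2), 125--153.

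Koenker, R., \& Mizera, I. (2010). Quasi-concave density estimation. \textit{The Annals of Statistics, 38}(5), 2998--3027.

Lov\'asz, L., \& Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \textit{Random Structures \& Algorithms, 30}(3), 307--358.

Lu, H., Freund, R. M., \& Nesterov, Y. (2018). Relatively smooth convex optimization by first-order methods, and applications. \textit{SIAM Journal on Optimization, 28}(1), 333--354.

Matsuda, T., \& Wong, T.-K. L. (2026). Shape-constrained density estimation with Wasserstein projection. \textit{arXiv:2603.08939}.

McCann, R. J. (1997). A convexity principle for interacting gases. \textit{Advances in Mathematics, 128}(1), 153--179.

Myerson, R. B. (1981). Optimal auction design. \textit{Mathematics of Operations Research, 6}(1), 58--73.

Yuille, A. L., \& Rangarajan, A. (2003). The concave-convex procedure. \textit{Neural Computation, 15}(4), 915--936.

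Zobel, M., \& Munk, A. (2026). Structure preservation of 2-Wasserstein barycenters on the real line with applications to log-concave distributions. \textit{arXiv:2611.30633}.

\endgroup
\end{document}
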